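# Kernel Denoisers Pay $d^{k}$: Sharp Sample Bounds for Hidden Structure and Their Failure under Noise Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider data in $\mathbb R^d$ that are Gaussian except along one unknown direction, where the first non-Gaussian moment has order $k$. Wang (2026) showed that certain dot-product kernel ridge regressions need $\Omega(d^{k-1})$ denoising pairs to beat the Gaussian denoiser. We determine how far this bound can be pushed.

With one noisy view per clean point, the correct exponent is $k$. The lower bound holds for every kernel, scalar or matrix-valued, and every ridge, although the inputs themselves reveal the hidden direction. The exponent remains $k$ for any number of views if the kernel is scalar and bounded and the ridge is well above $(\log d)/n$, where $n$ counts clean points.

The restrictions on views and ridge cannot both be removed. With enough views and a small ridge, regression with a fixed continuous kernel can imitate any bounded, continuous, symmetric learning rule. In particular, it can learn the hidden-direction denoiser from $O(d)$ clean points.

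**Keywords:** diffusion models, denoising score matching, kernel ridge regression, non-Gaussian component analysis, sample complexity

## 1 Introduction

A denoiser is trained to predict a clean point from a noisy view of it. Wang (2026) compares the cost of this task across learners when the data hide one non-Gaussian direction with generative exponent $k$, written $k^\ast$ there. For even $k$, an adaptive two-stage learner needs $O(d^{k/2}\log d)$ clean points. Dot-product kernels need $\Omega(d^{k-1})$, under conditions on the kernel or the ridge. This places kernels at the same exponent as frozen dictionaries and online SGD.

Two features separate denoising from ordinary regression. The input law depends on the hidden direction, so the inverse Gram matrix may encode that direction. The learner can also generate as many views of each clean point as it likes. This raises the question:

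> *How many clean points does the best fixed kernel need, and does the answer change when points are reused?*

### 1.1 Main results

**Table 1.** Clean points needed to remove a constant fraction of the Gaussian denoiser's excess risk.

| Views per point | Kernel and ridge $\lambda$ | Cost | Status |
|---|---|---|---|
| one | certain dot-product kernels | $\Omega(d^{k-1})$ | Wang (2026), Thm. 5.2 |
| one | best matrix-valued kernel and ridge | $\Theta(d^k)$ if the density ratio is bounded above and below; $d^{k-o(1)}$ for sub-Gaussian laws | Thm. 3.1, Prop. 3.2 |
| any number | best scalar kernel with $K\le1$ and $n\lambda\gg\log d$ | $\Theta(d^k)$ under finite $\chi^2$ divergence | Thm. 4.1, Prop. 3.2 |
| sufficiently many | a constructed scalar kernel with small ridge | $O(d)$ | Thm. 5.1, Cor. 5.2 |

**Contributions.** Theorem 3.1 raises the kernel exponent by one and removes the structural assumptions on the kernel. Up to the factors in Table 1, kernels with one view therefore pay the square of the two-stage learner's cost. Theorem 4.1 shows that reuse does not help in the classical regime of regularization. Theorem 5.1 shows that a bound covering all kernels, ridges and numbers of views cannot exceed order $d$.

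### 1.2 Related work

**Kernel lower bounds.** Polynomial barriers for rotation-invariant kernels are due to Ghorbani et al. (2021). Dimension arguments cover arbitrary kernels (Kamath et al., 2020; Hsu, 2021) when the input law does not depend on the target. A recent supervised study considers input-aware feature spans (arXiv:2612.25634).

Counting dimensions cannot give our exponent. A vector-valued fit has $nd$ coefficients, and the leading parts of the targets span order $d^k$ dimensions, so counting stops at $n\asymp d^{k-1}$. We use the standard Ky Fan argument only after reducing the relevant dimension from $nd$ to about $n$.

**Kernels for higher moments and denoising.** Székely et al. (2024) find numerically that random features fail on the spiked cumulant model at sample sizes where networks succeed. George and Macris (2026) compute learning curves for random-feature scores on manifold data. Urfin et al. (2026) study Gram matrices with repeated views when $n\asymp d$.

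**Ideas used here.** Theorem 4.1 uses leave-one-out stability (Bousquet and Elisseeff, 2002) and moment matching in the style of Diakonikolas et al. (2017). Theorem 5.1 is in the spirit of the simulation theorems for SGD of Abbe and Sandon (2020), but its learner solves a single quadratic problem. It borrows the encoding of polynomials by paths in a matrix (Valiant, 1979) and the use of a narrow kernel spike as a ridge (Haas et al., 2023).

## 2 Setting, learners and resources

### 2.1 Data

Let $\gamma$ denote the standard Gaussian law on $\mathbb R$, or its density, and let $h_j$ be its orthonormal Hermite polynomials. Let $Z\sim\nu$ have all moments finite. Assume that its moments agree with those of $\gamma$ below order $k\ge3$ and differ at order $k$. Put $J=k-1$.

For a unit vector $u$, a clean point and a view of it are
$$x=Zu+(I-uu^\top)G_0,\qquad y=ax+\sqrt h\,G,\qquad a=e^{-t},\quad h=1-a^2,$$
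where $G_0,G$ are independent standard Gaussian vectors. This is Wang's covariance-matched model with unit variance.

The law $P_u$ of $y$ has density $\rho_u(y)=\rho(u\cdot y)$ with respect to $Q=N(0,I)$, where $\rho$ is smooth and positive. Let $\nu_t=\rho\gamma$. The optimal denoiser is
$$m_u(y)=ay+\psi(u\cdot y)\,u,\qquad \psi=\frac ha\,\frac{\rho'}{\rho}.$$
The Gaussian denoiser $y\mapsto ay$ has excess risk $B=\int\psi^2d\nu_t$. Integration by parts gives (Wang, 2026, Theorem 3.4)
$$\int\psi\,h_j\,d\nu_t=0\quad(j<J),\qquad \int\psi\,h_J\,d\nu_t\ne0.\tag{2.1}$$

### 2.2 Kernel learners

The learner has $n$ independent clean points $x_i$ and $r$ conditionally independent views $y_{il}$ of each. Put $N=nr$.

Fix a measurable positive-semidefinite kernel $K(y,y')\in\mathbb R^{d\times d}$, a ridge $\lambda>0$ and a baseline $m^0$. A scalar kernel is identified with a multiple of the identity. The estimator is $\widehat m=m^0+\widehat f$, where
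$$\widehat f=\arg\min_f\ \frac1N\sum_{i,l}\big|x_i-m^0(y_{il})-f(y_{il})\big|^2+\lambda\|f\|_K^2 .$$
Equivalently, $\widehat f(y)=K(y,Y)(K(Y,Y)+N\lambda I)^{-1}R$, where $Y$ lists the views and $R$ the targets. We allow $\lambda=0$ if the Gram matrix is almost surely invertible. The baseline is $m^0(y)=ay$ unless stated otherwise.

The risk is
$$\mathcal R=\mathbb E\,\|\widehat m-m_u\|^2_{L^2(P_u)},$$
averaged over the training data and a uniform orientation $u$. The score risk is $(a/h)^2\mathcal R$.

The law $\nu$ and the time $t>0$ are fixed. The choices $K,\lambda,m^0,n,r$ may depend on $d$, $\nu$ and $t$, but not on $u$ or the data. Constants $c,C$ do not depend on $d$. Our lower bounds are uniform over these choices, so they also cover kernels drawn independently at random.

## 3 With one view, every kernel pays $d^k$

**Theorem 3.1 (All kernels and all ridges).** *Let $r=1$, and let $K$, $\lambda$ and $m^0$ be arbitrary. Suppose that either*

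*(a) $0<\inf\rho\le\sup\rho<\infty$ and $n=o(d^k)$, or*

*(b) $\nu$ is sub-Gaussian and $n\le d^{k-\varepsilon}$ for a fixed $\varepsilon>0$.*

*Then $\liminf_{d\to\infty}\mathcal R\ge B$.*

Laws satisfying (a) exist for every $k$: take a small bounded perturbation of the Gaussian density ratio that first changes the $k$-th moment. Case (b) includes Wang's two-component mixture. The theorem covers random features of any width, neural tangent kernels and curl-free kernels.

Linearity in the targets does not explain this bound, since a general linear smoother could first estimate $u$ from the inputs. The proof uses the algebra of kernel interpolation. Bounded variance at one orientation forces the averaged fits at nearby orientations to lie close to a common space of dimension about $n$.

**Proposition 3.2 (The exponent is attained).** *There are constants $c,C>0$, a scalar kernel with $K(y,y)\le1$ and a ridge $\lambda\asymp d^{-J}$ with the following property. For large $d$, every $r$ and every $n\ge Cd^k$, the risk is at most $B-c$.*

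## 4 Regularized kernels gain no exponent from reuse

**Theorem 4.1 (Any number of views).** *Suppose $\chi^2(\nu\,\|\,\gamma)<\infty$. Let $K(y,y')=\langle\phi(y),\phi(y')\rangle$, where $\phi$ takes values in the unit ball of a separable Hilbert space. Let $r$ be arbitrary. If*
$$n=o(d^k)\qquad\text{and}\qquad n\lambda/\log d\to\infty,$$
*then $\liminf_{d\to\infty}\mathcal R\ge B$.*

The divergence condition is Wang's $L^2$ hypothesis, and it holds for the mixture. The kernel of Proposition 3.2 has $n\lambda\gtrsim d$ at its stated sample size, so the bound is sharp within this class.

## 5 With reuse and a small ridge, a kernel can imitate any learner

**Theorem 5.1 (Simulation).** *Fix $d,n,t$ and $C_0,\varepsilon>0$. Let $\mathcal A(x_1,\dots,x_n;y)\in\mathbb R^d$ be bounded, continuous and symmetric in the $x_i$. There are a bounded continuous scalar kernel, a ridge $\lambda>0$ and a finite $r$ such that*
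$$\mathbb E\,\big|\widehat f(y)-\mathcal A(x_1,\dots,x_n;y)\big|^2\le\varepsilon$$
*for every data law with $\mathbb E|x|^2\le C_0$. Here $y$ is a view of an independent clean point.*

**Corollary 5.2 (Linearly many clean points).** *For every $\varepsilon>0$ there is $C=C(\nu,t,\varepsilon)$ with the following property. For each $d$ and $n\ge Cd$, some bounded continuous scalar kernel, positive ridge and finite number of views achieve expected excess risk at most $\varepsilon$ at every orientation.*

The kernel is fixed before the data and the orientation are drawn. All adaptation takes place in the inversion of its Gram matrix.

## 6 Discussion

With one view, or with classical regularization, kernels sit a full power of $d$ above the $d^{k-1}$ cost of online SGD in Wang's hierarchy. With unrestricted reuse and ridge, their cost in clean points is at most linear in $d$.

These results have the following limits.

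- The lower bounds concern expected risk at a ridge chosen in advance.
- They use the noise in the actual denoising targets. Wang's Theorem 5.2 also allows other targets and an oracle affine term, which we do not treat.
- Theorem 3.1(b) loses a factor $d^{o(1)}$.
- The kernel of Theorem 5.1 is artificial, and we give no useful bound on its number of views.

The trade-off between views and clean points at small ridge remains open, even for $r=2$.

## Guide to the appendices

Appendix A contains a spectral lemma used by both lower bounds. Appendices B, C and D prove the results of Sections 3, 4 and 5, and can be read independently. "With high probability" means with probability $1-o(1)$.

## A Ridge families spread over many dimensions

**Lemma A.1.** *Let $w$ be uniform on the unit sphere of a space of dimension $D\in\{d-1,d-2\}$. Let $\varphi_w$ be vectors in a Hilbert space with*
$$\langle\varphi_w,\varphi_{w'}\rangle=\sum_{l\ge l_0}c_l\,(w\cdot w')^l,$$
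*where $c_l\ge0$ does not depend on $d$ and $\sum_l l^2c_l<\infty$.*

1. *The integral operator with this kernel is a sum of two positive operators, one of norm $O(d^{-l_0})$ and one of trace $O(1/d)$.*
2. *There are vectors $\varphi'_w$ with $\mathbb E_w\|\varphi_w-\varphi_w'\|^2\le C/d$ and $\mathbb E_w\langle\varphi'_w,f\rangle^2\le Cd^{-l_0}\|f\|^2$ for every $f$.*

*Proof.* The kernel $(w\cdot w')^l$ has trace one. By the Funk–Hecke formula it acts as a nonnegative scalar on each space of spherical harmonics. Its trace on the harmonics of degree $l$ is
$$\prod_{i=0}^{l-2}\frac{D-1+i}{D+2i}\ge1-\frac{l(l-1)}{2D};$$
see the proof of Lemma 4.4 in Wang (2026). Harmonics of degree below $l_0$ therefore carry total trace $O(1/d)$. Every other harmonic space has dimension at least $cd^{l_0}$, so its eigenvalue is $O(d^{-l_0})$. This proves part 1.

The operator $\mathbb E_w\,\varphi_w\otimes\varphi_w$ has the same nonzero spectrum. Projecting $\varphi_w$ onto its eigenspaces with eigenvalue at most $Cd^{-l_0}$ gives part 2. ∎

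## B Proofs for Section 3

### B.1 An elimination lemma

**Lemma B.1.** *Suppose each of the operators $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ is the sum of an operator of rank at most $R$ and one of norm at most $\eta\le\frac12$. Then there are a subspace $\mathcal V$ of dimension at most $4R$ and a linear map $L$ such that $\|L(z,z')\|\le2\eta(|z|+|z'|)$ and*
$$z'=\mathsf Cz+(I+\mathsf D)\beta\quad\Longrightarrow\quad \mathsf Az+\mathsf B\beta-L(z,z')\in\mathcal V .$$

*Proof.* Use subscript $0$ for the low-rank parts and $1$ for the small parts. Put $H=(I+\mathsf D_1)^{-1}$, so that $\|H\|\le2$. The hypothesis gives
$$\beta=H(z'-\mathsf C_1z)-H(\mathsf C_0z+\mathsf D_0\beta).$$
Take $L(z,z')=\mathsf A_1z+\mathsf B_1H(z'-\mathsf C_1z)$. Let $\mathcal V$ be the sum of the ranges of $\mathsf A_0$, $\mathsf B_0$, $\mathsf B_1H\mathsf C_0$ and $\mathsf B_1H\mathsf D_0$. ∎

### B.2 Proof of Theorem 3.1 (all kernels and all ridges)

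> **Roadmap.** Bounded risk makes the regression weights small (Step 1). We compare an orientation $u$ with a nearby orientation $v$ (Step 2). The weights at $u$ define a low-dimensional space (Step 3), and rejection sampling places the averaged fit at $v$ near that space (Step 4). The fit is then nearly orthogonal to a family of test fields (Step 5), which forces its profile to have degree below $J$ (Step 6).

It suffices to consider a subsequence along which $\mathcal R\le B$ and $\mathcal R$ converges.

**Step 1: small weights.** Write $\widehat f(y)=\sum_iW_i(y)(x_i-m^0(y_i))$. The $d\times d$ matrices $W_i(y)$ depend only on the inputs. Given $u$ and the inputs, the $x_i$ are independent, with means $m_u(y_i)$ and covariances at least $h\Pi$, where $\Pi=I-uu^\top$. Define
$$F(y)=\sum_iW_i(y)\big(m_u(y_i)-m^0(y_i)\big),\qquad F_0(y)=ay-m^0(y),\qquad \bar f=F-F_0 .$$
We call $\bar f$ the averaged fit. The bias–variance decomposition gives
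$$\mathcal R\ge\mathbb E\,|\bar f(y)-\psi(u\cdot y)u|^2+h\sum_i\mathbb E\,\|W_i(y)\Pi\|_F^2,\tag{B.1}$$
where $y\sim P_u$ is a fresh point. By exchangeability,
$$\mathbb E\,|\bar f(y)|^2\le4B,\qquad \mathbb E\,\|W_i(y)\Pi\|_F^2\le C/n.\tag{B.2}$$

**Step 2: two nearby orientations.** Let $(u,w)$ be a uniform orthonormal pair. For a fixed $\delta\in(0,1)$ put $v=u\cos\delta+w\sin\delta$, which is also uniform. We choose a set of *typical* inputs and a sequence $\Lambda\to\infty$ such that:

- the typical set has probability at least $1-d^{-5k}$ under both $P_u$ and $P_v$;
- $\Lambda^{-1}\le\rho_v/\rho_u\le\Lambda$ on the typical set;
- $\Lambda^{20}\le\min\{d,\ d^k/(n+d)\}$.

In case (a), every input is typical and $\Lambda$ grows slowly enough.

In case (b), we use the linear growth of a smoothed score. Conditioning on $u\cdot y=s$ reweights the law of $Z$ by a decreasing function of $(s-aZ)^2$. Hence $\mathbb E[(s-aZ)^2\mid u\cdot y=s]\le s^2+a^2$, and so $|\rho'(s)/\rho(s)|\le C(1+|s|)$.

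Call $y$ typical if $|u\cdot y|$ and $|w\cdot y|$ are at most $C'\sqrt{\log d}$. For large $C'$, sub-Gaussianity gives the first property. On this set $|\log(\rho_v/\rho_u)|\le C_1\delta\log d$, with $C_1$ independent of $\delta$. Take $\Lambda=d^{C_1\delta}$ and choose $\delta$ so that $20C_1\delta<\min\{\varepsilon,1\}$.

**Step 3: a space that does not depend on $w$.** Given $u$, draw the following independently from $P_u$, and independently of $w$:

- a set $S$ of $n-1$ points;
- a sequence $b_0,b_1,b_2,\dots$, whose terms $b_1,\dots,b_p$ with $p=\lceil\Lambda^2n\rceil$ form the *pool*;
- a test set $T$ of $d^{3k}$ points, with empirical inner product $\langle\cdot,\cdot\rangle_T$.

Absorb the ridge into the kernel by adding $n\lambda I$ to the diagonal block of each of these points. A fit then equals its targets at its own training points and is unchanged at the other points. Define
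$$W_S(y)=K(y,S)K(S,S)^{-1},\qquad K_S(y,b)=K(y,b)-W_S(y)K(S,b),$$
$$\omega(y,b)=K_S(y,b)K_S(b,b)^{-1}.$$
By block inversion, the fit on the $n$ points $S\cup\{b\}$ gives weight $\omega(y,b)$ to $b$. It gives weights $W_S(y)-\omega(y,b)W_S(b)$ to $S$.

Every function of the form $F=\sum_{j=1}^pK(\cdot,b_j)\alpha_j$ satisfies
$$F=W_S(\cdot)F(S)+\sum_{j=1}^p\omega(\cdot,b_j)K_S(b_j,b_j)\alpha_j .$$
Put $z=F(S)/\sqrt n$, $z'=(F(b_j))_{j=1}^p/\sqrt n$ and $\beta_j=K_S(b_j,b_j)\alpha_j/\sqrt n$. Evaluating on $T$ and on the pool, and using $\omega(b,b)=I$, gives
$$F|_T=\mathsf Az+\mathsf B\beta,\qquad z'=\mathsf Cz+(I+\mathsf D)\beta.\tag{B.3}$$
Here $\mathsf A=\sqrt n\,W_S|_T$, $\mathsf B=(\sqrt n\,\omega(\cdot,b_j)|_T)_j$, $\mathsf C=(W_S(b_i))_i$ and $\mathsf D=(\omega(b_i,b_j)\mathbf 1_{i\ne j})_{ij}$.

We make two low-rank modifications. First, replace $W_S(y)$ by $W_S(y)-\omega(y,b_0)W_S(b_0)$. This changes $\mathsf A$ and $\mathsf C$ by rank at most $d$. Second, multiply every $d\times d$ block on the right by $\Pi$. This changes each operator by rank at most $p$.

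Up to the displayed scaling, each nonzero block is now a weight $W_i(y)\Pi$ of an $n$-point fit at a fresh point. By (B.2), each modified operator has expected squared Hilbert–Schmidt norm at most $Cp^2/n$. With high probability these squared norms are at most $\Lambda^5n$, so at most $\Lambda^{11}n$ singular values exceed $\Lambda^{-3}$.

Apply Lemma B.1 to (B.3) with $\eta=\Lambda^{-3}$. Enlarge $\mathcal V$ by $F_0|_T$ and by $L(z_0,z_0')$, where $z_0,z_0'$ are the normalized values of $F_0$ on $S$ and on the pool. We obtain a space $\mathcal V$ that does not depend on $w$ and satisfies
$$\dim\mathcal V\le C\Lambda^{11}(n+d)\le C\Lambda^{-9}d^k.\tag{B.4}$$
For every $F$ in the span of the pool's kernel sections,
$$\operatorname{dist}_T(F-F_0,\mathcal V)\le4\Lambda^{-3}\Big(\frac1n\sum_{y\in S\cup\text{pool}}|F(y)-F_0(y)|^2\Big)^{1/2}.\tag{B.5}$$

**Step 4: the fit at $v$ is near $\mathcal V$.** For $j\ge1$, accept $b_j$ with probability $\rho_v(b_j)/(\Lambda\rho_u(b_j))$ if it is typical, and reject it otherwise. The acceptance rate lies between $1/(2\Lambda)$ and $1/\Lambda$. By Markov's inequality, the first $n$ accepted points lie in the pool with high probability.

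These points are independent draws from $P_v$ conditioned on the typical set. Their joint law is at most $2P_v^{\otimes n}$ and is within total variation $o(1)$ of $P_v^{\otimes n}$. Let $\bar f=F-F_0$ be their averaged fit for the orientation $v$. By (B.2), $\mathbb E\|\bar f\|^2_{L^2(P_v)}\le8B$.

At a selected point $b$ we have $\bar f(b)=\psi(v\cdot b)v$, which has bounded second moment. Now condition on $(u,w)$ and on the indices and values of the selected points. Every other point of $S$, $T$ and the pool has law at most $2P_u$, hence at most $2\Lambda P_v$ on the typical set. At each such point $y$,
$$\mathbb E\big[|\bar f(y)|^2\,\mathbf 1_{y\text{ typical}}\big]\le C\Lambda .$$
All these points are typical with high probability. By Markov's inequality, the normalized sum in (B.5) is then at most $\Lambda^4$. Thus, with high probability,
$$\|\bar f\|_T\le\Lambda,\qquad \operatorname{dist}_T(\bar f,\mathcal V)\le4/\Lambda.\tag{B.6}$$

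**Step 5: test fields.** Fix $\xi_1,\xi_2\in C_c^\infty(\mathbb R)$ and set
$$\chi=\frac{\xi_1}{\rho\gamma},\qquad g=\frac{\xi_2^{(J)}}{\gamma},\qquad \varphi_w(y)=\chi(u\cdot y)\,g(w\cdot y)\,w .$$
The Hermite coefficients $g_j$ vanish for $j<J$, and $\sum_jj^2g_j^2<\infty$. For unit vectors $w,w'\perp u$,
$$\langle\varphi_w,\varphi_{w'}\rangle_{L^2(P_u)}=\|\chi\|^2_{L^2(\nu_t)}\sum_{j\ge J}g_j^2\,(w\cdot w')^{j+1}.$$
So Lemma A.1 applies with $l_0=k$.

The fields are uniformly bounded. Replacing $L^2(P_u)$ by the empirical inner product therefore changes the integral operator by at most $d^{-k}$ in Hilbert–Schmidt norm, with high probability. By Ky Fan's principle, the mean energy captured by $\mathcal V$ is at most the sum of the largest $\dim\mathcal V$ eigenvalues. With (B.4),
$$\mathbb E_w\|\operatorname{Proj}_{\mathcal V}\varphi_w\|_T^2\le\frac{C\dim\mathcal V}{d^k}+\frac Cd+\frac{\sqrt{\dim\mathcal V}}{d^k}\le C\Lambda^{-9}.$$
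Together with (B.6), this shows that $\langle\bar f,\varphi_w\rangle_T\to0$ in probability.

On the support of $\varphi_w$, the ratio $\rho_u/\rho_v$ is bounded by a constant. Hence $\langle\bar f,\varphi_w\rangle_{L^2(P_u)}$ has bounded second moment, and it differs from its empirical version by $O(|T|^{-1/2})$ in $L^2$. It therefore tends to zero in probability.

By the total variation bound in Step 4, the same holds when $\bar f$ is computed from an exact $P_v$ sample, as we assume from now on. The bounded second moment then gives
$$\mathbb E\,\langle\bar f,\varphi_w\rangle_{L^2(P_u)}\to0.\tag{B.7}$$

**Step 6: the profile is a polynomial.** For a fresh $y\sim P_v$, define
$$\zeta_d(s)=\mathbb E[\,v\cdot\bar f(y)\mid v\cdot y=s\,].$$
These functions are bounded in $L^2(\nu_t)$. Pass to a subsequence along which they converge weakly to some $\zeta$.

Write $w=v\sin\delta+e\cos\delta$. Given $v$ and $\bar f$, the vector $e$ is uniform on the unit sphere of $v^\perp$. The left side of (B.7) equals
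$$\mathbb E\big[(w\cdot\bar f(y))\,\Xi(v\cdot y,e\cdot y)\big],$$
where $\Xi$ expresses $\chi(u\cdot y)g(w\cdot y)\rho_u(y)/\rho_v(y)$ in the coordinates $(v\cdot y,e\cdot y)$. It is a fixed continuous function with compact support.

The contribution of $e\cdot\bar f$ is $O(d^{-1/2})$. Since $|y|^2/d\to1$, averaging $\Xi$ over $e$ gives $\int\Xi(v\cdot y,z)\,\gamma(dz)+o(1)$ in $L^2$. Taking limits in (B.7) and rotating the two coordinates back yields
$$\iint\zeta(s\cos\delta+z\sin\delta)\,\xi_1(s)\,\xi_2^{(J)}(z)\,ds\,dz=0 .$$
This holds for all $\xi_1,\xi_2$, so the $J$-th distributional derivative of $\zeta$ vanishes. Thus $\zeta$ is a polynomial of degree below $J$. By (B.1), Jensen's inequality and (2.1),
$$\mathcal R\ge\|\zeta_d-\psi\|^2_{L^2(\nu_t)}\ge B-2\langle\zeta_d,\psi\rangle_{L^2(\nu_t)}\longrightarrow B.\qquad∎$$

### B.3 Proof of Proposition 3.2 (the exponent is attained)

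Let $\Phi(y)$ be the vector of orthonormal multivariate Hermite polynomials of degree $J$, multiplied by $\mathbf 1\{|y|^2\le2d\}$. Then $|\Phi|^2\le C_1d^J$. Take $K(y,y')=\Phi(y)\cdot\Phi(y')/(C_1d^J)$ and $\lambda=1/(C_1d^J)$.

The estimator is $\widehat f=\widehat\Theta^\top\Phi$ with $\widehat\Theta=(I+\widehat\Sigma)^{-1}\widehat H$. Here $\widehat\Sigma$ and $\widehat H$ are the empirical means of $\Phi\Phi^\top$ and $\Phi\,(x-ay)^\top$. Let $\Theta,\Sigma,H$ be their population versions.

The norms of $L^2(\nu_t)$ and $L^2(\gamma)$ are equivalent on univariate polynomials of degree at most $J$. Applying this along $u$, with the other coordinates fixed, gives $\|\Sigma\|\le C$.

The matrix $\Theta$ minimizes the excess risk plus $\|\Theta\|_F^2$. Compare it with a small multiple of the truncated field $h_J(u\cdot y)u$. By (2.1), the excess risk of $\Theta$ is at most $B-2c$ for some $c>0$ and all large $d$.

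Finally,
$$\widehat\Theta-\Theta=(I+\widehat\Sigma)^{-1}\big[(\widehat H-\widehat\Sigma\Theta)-(H-\Sigma\Theta)\big].$$
The bracket is a mean of $n$ independent centered terms, and averaging over views cannot increase their second moment. Hence
$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le\frac{C_1d^J}n\,\mathbb E|x-ay-\Theta^\top\Phi|^2\le\frac{C_1h\,d^k}n .$$
For $n\ge Cd^k$ with $C$ large, the risk is at most $B-c$. ∎

## C Proof of Theorem 4.1 (any number of views)

> **Roadmap.** The regularized feature covariances under $P_u$ and $Q$ are comparable (Step 1). A quadratic form bounds the useful part of the fit (Step 2). In directions orthogonal to $u$, the same form measures the fit's response to sampling noise, so it must vanish there (Step 3). Comparability transfers this conclusion to $u$ (Step 4).

Again assume $\mathcal R\le B$, so that $\mathbb E\|\widehat f\|_{L^2(P_u)}^2\le4B$. The hypotheses give $\lambda\ge d^{-k}$ for large $d$. Define
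$$\Sigma_u=\mathbb E_{P_u}\,\phi\otimes\phi,\qquad b[g]=\mathbb E_{P_u}[g\phi],\qquad q_u(g)=\langle b[g],(\Sigma_u+\lambda)^{-1}b[g]\rangle .$$
Then $\sqrt{q_u}$ is a seminorm bounded by the norm of $L^2(P_u)$. Define $\Sigma_0$ and $q_0$ in the same way under $Q$.

**Step 1: comparison with the Gaussian.** Put $L=4k+4$. There is a function $\tilde\rho$, bounded above and away from zero, such that $\xi=\rho-\tilde\rho$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree below $L$. To construct it, clip $\rho$ to $[c,1/c]$ with $c$ small. Then restore the moments by adding a small polynomial restricted to $[-1,1]$, where $\rho$ is bounded below.

Write $\xi_u=\xi(u\cdot y)$. Since $|\langle\xi_u,\xi_{u'}\rangle_{L^2(Q)}|\le C|u\cdot u'|^L$, the operator $\mathbb E_u\,\xi_u\otimes\xi_u$ has Hilbert–Schmidt norm $O(d^{-L/2})$. Apply this bound to each entry of $\phi\otimes\phi$ and sum, using $|\phi|\le1$:
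$$\mathbb E_u\big\|\mathbb E_Q[\xi_u\,\phi\otimes\phi]\big\|_{\rm HS}^2\le Cd^{-L/2}=o(\lambda^2).$$
So, with high probability over $u$, the operators $\Sigma_u+\lambda$ and $\Sigma_0+\lambda$ are comparable up to constants. For these $u$,
$$c\,q_0(\rho_ug)\le q_u(g)\le C\,q_0(\rho_ug).\tag{C.1}$$

**Step 2: leaving out one clean point.** Let $\Phi_i\theta=(\langle\phi(y_{il}),\theta\rangle)_{l\le r}$, and give $\mathbb R^r$ the averaged inner product. Then $\|\Phi_i\|\le1$. Put
$$G=\Big(\lambda+\frac1n\sum_{i\ge2}\Phi_i^*\Phi_i\Big)^{-1}.$$
For fixed $u$ we claim that
$$\mathbb E\langle b[g],G\,b[g]\rangle\ge q_u(g),\qquad \mathbb E\|\Phi_1G\,b[g]\|^2\le C\,q_u(g).\tag{C.2}$$

The first inequality is operator convexity of the inverse. The left side of the second equals $\mathbb E\langle b[g],G\Sigma_uG\,b[g]\rangle$, and the bound is immediate if $\lambda\ge1$.

For $\lambda<1$ we use the following consequence of the intrinsic-dimension Bernstein inequality (Hsu et al., 2012). If i.i.d. positive operators have trace at most $M$, where $M\ge1$, and mean at most $I$, then an average of $n$ of them deviates from its mean by more than $1/3$ in norm with probability at most $CMe^{-cn/M}$.

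Apply this to $(\Sigma_u+\lambda)^{-1/2}\Phi_i^*\Phi_i(\Sigma_u+\lambda)^{-1/2}$ with $M=1/\lambda$. It shows that $(\Sigma_u+\lambda)^{1/2}G(\Sigma_u+\lambda)^{1/2}$ has norm at most $2$ outside an event of probability $C\lambda^{-1}e^{-cn\lambda}$. Its norm is always at most $2/\lambda$. Since $\lambda^{-3}e^{-cn\lambda}\to0$, (C.2) follows.

For a unit output direction $e$, write $\widehat f_e=e\cdot\widehat f=\langle\phi,\widehat\theta_e\rangle$ and $R_{i,e}=(e\cdot(x_i-ay_{il}))_l$. The normal equations give
$$\widehat\theta_e=\theta_e^-+\frac1nG\Phi_1^*(R_{1,e}-\Phi_1\widehat\theta_e),\qquad \theta_e^-=\frac1nG\sum_{i\ge2}\Phi_i^*R_{i,e}.\tag{C.3}$$
The training loss is at most the loss at zero, so $\mathbb E\|R_{1,e}-\Phi_1\widehat\theta_e\|^2\le h$ by exchangeability. Hence $\mathbb E|\widehat\theta_e-\theta_e^-|^2\le(n\lambda)^{-2}$. Since $\theta_e^-$ is independent of the first point and its views,
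$$\mathbb E\|\Phi_1\widehat\theta_e\|^2\le C\,\mathbb E\|\widehat f_e\|_{L^2(P_u)}^2+C(n\lambda)^{-2}.\tag{C.4}$$

Write $\psi_u=\psi(u\cdot y)$. Exchangeability and the Woodbury identity give
$$\mathbb E\langle\psi_u,\widehat f_u\rangle_{L^2(P_u)}=\mathbb E\big\langle\Phi_1G\,b[\psi_u],\ (I+\Phi_1G\Phi_1^*/n)^{-1}R_{1,u}\big\rangle .$$
The inverse has norm at most one. By (C.2),
$$\mathcal R\ge B-2\,\mathbb E\langle\psi_u,\widehat f_u\rangle\ge B-C\big(\mathbb E_u\,q_u(\psi_u)\big)^{1/2}.\tag{C.5}$$

**Step 3: response to sampling noise.** Let $\chi$ be a bounded function orthogonal in $L^2(\gamma)$ to polynomials of degree below $J$. Define $g(s)=\int\chi(as+\sqrt h\,z)\,\gamma(dz)$.

Let $(u,e,w)$ be a uniform orthonormal triple, with $e,w$ independent of the data given $u$, and put $g_w=g(w\cdot y)$. Given $(u,e)$, Lemma A.1 with $l_0=J$ provides approximations $g_w'$ in $L^2(P_u)$.

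Let $\tau_M$ denote clipping to $[-M,M]$. The function $s(x)=\tau_M(e\cdot x)\chi(w\cdot x)$ is bounded and has mean zero. Consider
$$\Gamma=\mathbb E\Big[\sum_{i=1}^ns(x_i)\,\langle g'_w,\widehat f_e\rangle_{L^2(P_u)}\Big].$$
Averaging over $e$ gives $\mathbb E\|\widehat f_e\|^2\le4B/(d-1)$. By Cauchy–Schwarz and Lemma A.1,
$$|\Gamma|\le C\,(n\,d^{-J}d^{-1})^{1/2}\to0 .$$

On the other hand, exchangeability and (C.3) give
$$\Gamma=\mathbb E\big[s(x_1)\,\langle\Phi_1G\,b[g_w'],\ R_{1,e}-\Phi_1\widehat\theta_e\rangle\big].$$
For fixed $M$, the term containing $\Phi_1\widehat\theta_e$ tends to zero by (C.2) and (C.4).

Given $y$, the coordinates $e\cdot x$ and $w\cdot x$ are independent Gaussians with variance $h$. Gaussian integration by parts therefore gives
$$\mathbb E[s(x)\,e\cdot(x-ay)\mid y]=h\,\Pr(|e\cdot x|\le M\mid y)\,g_w(y).$$
As $M\to\infty$, this converges to $hg_w$ in $L^2(P_u)$, uniformly in $d$. Using (C.2) and $\mathbb E\|g_w-g_w'\|^2\to0$, we obtain
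$$\Gamma\ge h\,\mathbb E\,q_u(g_w)-\epsilon_M-o(1),$$
where $\epsilon_M$ does not depend on $d$ and tends to zero with $1/M$. Hence $\mathbb E\,q_u(g_w)\to0$.

**Step 4: transfer to the hidden direction.** We have $q_0(\rho_ug_w)\le\|\rho\|^2\|g\|^2$, so (C.1) gives $\mathbb E\,q_0(\rho_ug_w)\to0$.

The function $\mathbb E[\rho_u\mid w]$ depends only on coordinates orthogonal to $w$. Its squared distance from $1$ in $L^2(Q)$ is $\sum_{j\ge1}\langle\rho,h_j\rangle^2\,\mathbb E(u\cdot u')^j$ for independent unit vectors $u,u'\perp w$, and this tends to zero. Convexity of $q_0$ now gives
$$\mathbb E_w\,q_0(g_w)\to0.\tag{C.6}$$

The functions $g$ of Step 3 are dense in the closed span of $\{h_j:j\ge J\}$. Indeed, the bounded functions $\chi$ are dense there, and the smoothing multiplies $h_j$ by $a^j\neq0$. Since $\sqrt{q_0}$ is bounded by the $L^2(Q)$ norm, (C.6) holds on the whole span.

That span contains $\rho\psi=(h/a)\rho'$, by the $\chi^2$ hypothesis and (2.1). By (C.1) and the bound $q_u(\psi_u)\le B$, we conclude that $\mathbb E_u\,q_u(\psi_u)\to0$. The theorem follows from (C.5). ∎

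## D Proofs for Section 5

### D.1 Proof of Theorem 5.1 (simulation)

> **Roadmap.** We approximate the learner by a product of empirical moment matrices (Step 1) and read this product from a matrix inverse (Step 2). A weighted ridge regression computes the inverse from a small fraction of the views (Step 3). A narrow spike in the kernel supplies the weights (Step 4).

Each step introduces an arbitrarily small mean-square error, uniformly over the allowed data laws. Its parameters are chosen after those of the preceding steps.

**Step 1: a product of moments.** For a clean sample $\mathbf x=(x_1,\dots,x_n)$, write
$$[g]=\frac1n\sum_i\mathbb E_G\,g(ax_i+\sqrt h\,G).$$
For a smooth, compactly supported vector function $b$, integration by parts gives
$$H(\mathbf x):=\frac1n\sum_i\mathbb E\big[b(y)(x_i-ay)^\top\,\big|\,x_i\big]=\frac ha\,[\,b\,y^\top-Db\,].$$
So every entry of $H$ is a statistic $[g]$ with $g\in C_c^\infty$.

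Suppose $H(\mathbf x)e=0$ for a unit vector $e$ and every $b$. Then the smoothed empirical density $\widehat p$ satisfies $\partial_e\widehat p=-(e\cdot y)\widehat p$, so its marginal along $e$ is standard Gaussian. By characteristic functions, the empirical law of $e\cdot x_i$ would also be standard Gaussian, which is impossible.

Fix a large radius $R_0$. By compactness, one finite-dimensional $b$ makes $H(\mathbf x)$ injective whenever $\max_i|x_i|\le R_0$.

Gaussian convolution is injective, so the statistics $[g]$ separate unordered samples. Consider the compact set on which all $|x_i|$ and $|y|$ are at most $R_0$. By the Stone–Weierstrass theorem, $\mathcal A$ is uniformly close there to a polynomial in finitely many variables $[g]$ and $g(y)$, with $g\in C_c^\infty$. Project its values onto the ball of radius $\sup|\mathcal A|$, and call the result $\mathcal A_1$.

For small $\kappa>0$, the row vector
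$$\mathcal A_1^\top(H^\top H+\kappa I)^{-1}H^\top$$
is a continuous function of finitely many bounded variables $[g]$ and $g(y)$. Approximate it uniformly by a polynomial $\mathcal P$ in those variables. Then $\mathcal PH$ is close to $\mathcal A^\top$ on the compact set and is bounded by $\sup|\mathcal A|+1$ everywhere. For large $R_0$, it is close to $\mathcal A^\top$ in mean square.

Give each monomial of each entry of $\mathcal P$ its own coordinate. Repeat components of $b$ as needed, and pad monomials with factors $[1]$. This gives
$$\mathcal PH=\ell(y)^\top[G_L]\cdots[G_1]\,H,\tag{D.1}$$
where the $G_j$ are diagonal matrix functions, and $\ell$ and the $G_j$ are bounded and Lipschitz.

**Step 2: the product as part of an inverse.** Use $L+1$ blocks of coordinates, indexed $0,\dots,L$, of total dimension $D$. Place $b$ and $H$ in block $0$, and $\ell$ in block $L$. Let $\mathcal N(y)$ have $G_j(y)$ in blocks $(j,j-1)$ and $(j-1,j)$, and zero elsewhere.

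Put $c_1=2+\sup|b|^2$. For small $\eta>0$,
$$\Sigma(y):=c_1I-\eta\,\mathcal N(y)\succeq I+b(y)b(y)^\top .$$
In the Neumann series for $(I+[\Sigma])^{-1}$, the first term that connects block $0$ to block $L$ has order $L$. Its $(L,0)$ block is therefore
$$\eta^L(c_1+1)^{-L-1}\big([G_L]\cdots[G_1]+O(\eta)\big).$$
Set $\Psi=\eta^{-L}(c_1+1)^{L+1}\ell$. Then
$$\Psi(y)^\top(I+[\Sigma])^{-1}H\tag{D.2}$$
approximates (D.1) uniformly. Fix $\eta$ small.

**Step 3: a weighted regression.** For small $\pi>0$, divide $[0,1)$ into $2D$ intervals of length $\pi/(2D)$, indexed by $(j,\pm)$, and a remainder. Define features and weights by
$$\big(\phi(y,s),\ \varpi(s)\big)=\begin{cases}\big(b(y)\pm\sqrt D\,(\Sigma(y)-b(y)b(y)^\top)^{1/2}e_j,\ \ 1/\pi\big)&\text{on interval }(j,\pm),\\[2pt] \big(\Psi(y),\ \ \pi\big)&\text{on the remainder.}\end{cases}$$
Interpolate linearly on a set of length $\pi^2$ to make both functions continuous and periodic in $s$. The features are bounded independently of $\pi$, and uniformly in $y$,
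$$\int_0^1\varpi\,\phi\,ds=b+O(\pi),\qquad\int_0^1\varpi\,\phi\phi^\top ds=\Sigma+O(\pi).$$

Now substitute $s=My^{(1)}$, where $y^{(1)}$ is the first coordinate of $y$, and write $\phi(y)$ and $\varpi(y)$ for the resulting functions. The integrands are Lipschitz in $y$ at fixed $s$. Their Gaussian averages therefore differ by $O(1/M)$ from the averages with $s$ independent and uniform. With the extra factor $x_i-ay$, the error is $O((1+|x_i|)/M)$.

Consider the weighted ridge estimator
$$\phi(y)^\top\Big(I+\frac1N\sum_{i,l}(\varpi\phi\phi^\top)(y_{il})\Big)^{-1}\frac1N\sum_{i,l}(\varpi\phi)(y_{il})\,(x_i-ay_{il})^\top.\tag{D.3}$$
Take $M$ large, and then $r$ large. The two empirical means are then within $O(\pi)(1+\sum_i|x_i|)$ of $[\Sigma]$ and $H$, in $L^2$ conditionally on $\mathbf x$. The matrix $H$ is bounded, and inversion is $1$-Lipschitz on matrices that dominate $I$.

The test view satisfies $\phi(y)=\Psi(y)$ with probability $1-O(\pi)$, and $\phi(y)$ is bounded otherwise. So (D.3) is within $O(\sqrt\pi)$ of (D.2) in $L^2$. Fix $\pi$ small, together with suitable $M$ and $r$.

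**Step 4: removing the weights.** Let $\Phi$ have rows $\phi(y_{il})^\top$, and let $R$ have rows $(x_i-ay_{il})^\top$. The dual form of (D.3) is
$$\phi(y)^\top\Phi^\top\big(\Phi\Phi^\top+N\operatorname{diag}(1/\varpi(y_{il}))\big)^{-1}R .$$
Set $\lambda=\pi$ and $\sigma(y)=\sqrt{N(1/\varpi(y)-\pi)}$. For $\iota>0$ define
$$K(y,y')=\phi(y)\cdot\phi(y')+\sigma(y)\sigma(y')\Big(1-\frac{|y^{(1)}-y'^{(1)}|}{\iota}\Big)_+ .$$
This kernel is bounded, continuous and positive semidefinite.

Given the clean points, the first coordinates of the training views and the test view are pairwise more than $\iota$ apart with probability $1-O(\iota)$. On that event, kernel ridge regression equals (D.3) exactly. In all cases $|\widehat f(y)|\le C\|R\|_F$, with $C$ independent of $\iota$. Taking $\iota$ small completes the proof. ∎

### D.2 Proof of Corollary 5.2 (linearly many clean points)

By Theorem 5.1 with $C_0=d$, it suffices to find a bounded, continuous, symmetric learner with small risk. For a unit vector $w$, define
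$$\widehat\Delta(w)=\int\Big|\frac1n\sum_je^{\mathrm i\omega\,w\cdot x_j}-\mathbb E\,e^{\mathrm i\omega Z}\Big|\,\gamma(d\omega).$$
Its population version is $\Delta(u\cdot w)$, where $\Delta$ is continuous and does not depend on $d$.

If $\Delta(s)=0$, comparing $k$-th cumulants gives $s^k=1$. The case $s=-1$ occurs only when $\nu$ is symmetric. Then $\psi$ is odd, and $u$ and $-u$ define the same denoiser.

Symmetrization and the contraction inequality give
$$\mathbb E\sup_w|\widehat\Delta(w)-\Delta(u\cdot w)|\le C\sqrt{d/n}.$$

Choose a bounded Lipschitz function $\tilde\psi$ close to $\psi$ in $L^2(\nu_t)$, and take it odd if $\nu$ is symmetric. On a finite $\eta$-net of the sphere, let $p_w$ be probability weights proportional to $(\eta+\min\widehat\Delta-\widehat\Delta(w))_+$, where the minimum is over the net. Set
$$\mathcal A(\mathbf x;y)=\sum_wp_w\,\tilde\psi(w\cdot y)\,w .$$
This learner is bounded, continuous and symmetric.

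Take $\eta$ small and then $n/d$ large. With probability arbitrarily close to one, every $w$ with $p_w>0$ is arbitrarily close to $u$, or to $\pm u$ in the symmetric case. These choices do not depend on $d$ or $u$. The expected excess risk of $y\mapsto ay+\mathcal A(\mathbf x;y)$ can therefore be made arbitrarily small. ∎
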